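# AN EXPONENTIAL LOWER BOUND FOR EVERY CHOICE OF DIRECTIONS IN THE SCHWARTZ–POLAK FAMILY OF PROJECTED DESCENT METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The projected descent methods of Schwartz and Polak may use any search directions that pass an angle test and a length test. We ask how fast the best choice of directions can be. The constants in these tests and in the Armijo-like rule are fixed in advance. Subject to them, the directions, step-sizes and active set thresholds may be chosen with full knowledge of the objective.

For smooth convex problems with $r$ bounded variables, the best choice needs, in the worst case, exactly $N(r)$ iterations to reduce the projected gradient by a fixed factor determined by the constants. Here $N(r)$ is a combinatorial quantity, and we prove that $2^{r-8}\le N(r)\le 2^r$.

The lower bound is attained on a strongly convex problem with a nondegenerate solution, on which identification of the active set takes at least $N(r)-1$ iterations. With the original threshold rule, the bound on the reduction also holds for every monotone line search. For the Armijo-like rule and bounded thresholds, we also construct a banded, strictly convex quadratic program, with $2m+1$ variables and $O(m)$-bit integer coefficients, on which every choice needs $2^m$ iterations.

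**Key words:** simple bounds, projected descent, angle condition, active set identification, lower bounds.

## 1. INTRODUCTION.

We study the problem

$$\mathbf P\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to } x^i\ge 0,\ i\in J,$$

in which $f$ is convex and continuously differentiable, and $J$ is a set of $r$ indices.

In [ScP.95], Schwartz and Polak extended the projected Newton method of Bertsekas [Ber.82] to a family of methods, Algorithm Model PD. On the estimated free variables, a member of this family may use any direction that makes a bounded angle with the negative gradient and has comparable length. They proved that every member identifies the active set at a nondegenerate minimizer after finitely many iterations, and from then on behaves as an unconstrained method. No bound on the number of these iterations was given. Since the family leaves much freedom, and many constraints can change status in one step, one may hope that a good rule for the directions makes this number small.

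Upper bounds on the identification time of the proximal gradient method, in terms of the condition number, were given in [NSH.19]. Most known lower bounds concern one rule at a time. Examples include pivoting methods [KlM.72, GoS.79, Fat.79], parametric solution paths [Mur.80, MaY.12] and primal-dual active set strategies [PaH.26]. The closest results that cover a whole family are the exponential bounds of [DiM.25, BDH.25], which hold for every pivot rule of the classical active-set method. In [DiM.25] the objective is a polynomial of growing degree, and in [BDH.25] a convex function is maximized. We know of no earlier bound that holds for all directions allowed in [ScP.95].

In this paper we show that no choice of directions avoids exponential behavior, and we determine the cost of the best choice exactly. Our examples are built from the constants of the algorithm model alone. They defeat every sequence that obeys its rules, even one computed by someone who knows $f$ and its minimizer. Without bounds, a single admissible step reduces the gradient by a fixed factor, however ill-conditioned $f$ is. With $r$ bounds, order $2^r$ steps are sufficient and can be necessary. Thus, up to a constant factor, the best member of the family can need as many iterations as there are active sets.

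Three sections follow. Section 2 defines the sequences under study, estimates $N(r)$, and proves the matching upper and lower bounds. Section 3 gives the quadratic example. Section 4 records what remains open.

## 2. THE SHORTEST RUN FOR MINIMIZATION SUBJECT TO SIMPLE BOUNDS.

Let $\mathcal F$ be the feasible set of $\mathbf P$, let $[\cdot]_+$ be the projection onto $\mathcal F$, and let $g=\nabla f$. For an index set $I$, write $\langle x,y\rangle_I=\sum_{i\in I}x^iy^i$ and $\|x\|_I^2=\langle x,x\rangle_I$. Let

$$B(x)=\{i\in J\mid x^i=0\},\qquad w(x)=\|x-[x-g(x)]_+\|.$$

The *projected gradient* $p(x)$ is obtained from $g(x)$ by setting to zero the components $i\in B(x)$ with $g^i(x)>0$. It is the element of least norm in the subdifferential of $f$ plus the indicator function of $\mathcal F$.

Throughout, $\alpha,\sigma_1\in(0,1)$ and $\sigma_2>1$ are fixed, and

$$c=\alpha\sigma_1/\sigma_2 .$$

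**Definition 2.1.** A finite or infinite sequence $\{x_k\}\subset\mathcal F$ is a *run* if, for each step $k$, there are a threshold $\varepsilon_k\ge0$, a step-size $\lambda_k>0$ and a direction $d_k$ with the following properties. Put $g_k=g(x_k)$ and

$$A_k=\{i\in J\mid x_k^i\le\varepsilon_k,\ g_k^i>0\},$$

and let $I_k$ be the complement of $A_k$ among all indices. Then $x_{k+1}=[x_k+\lambda_kd_k]_+$, and

$$-\sigma_2g_k^i\le d_k^i\le-\sigma_1g_k^i,\quad i\in A_k,\tag{2.1a}$$

$$\langle d_k,g_k\rangle_{I_k}\le-\sigma_1\|g_k\|_{I_k}^2,\tag{2.1b}$$

$$\|d_k\|_{I_k}\le\sigma_2\|g_k\|_{I_k}.\tag{2.1c}$$

A run is an *Armijo run* if, for all $k$,

$$f(x_{k+1})-f(x_k)\le\alpha\big\{\lambda_k\langle g_k,d_k\rangle_{I_k}-\langle g_k,x_k-x_{k+1}\rangle_{A_k}\big\}.\tag{2.2}$$

Given $\varepsilon>0$, a run is an *$\varepsilon$-level run* if $\varepsilon_k=\min\{\varepsilon,w(x_k)\}$ and $f(x_k)\le f(x_0)$ for all $k$. □

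**Remark 2.2.** In [ScP.95] all variables are bounded, and every sequence produced by Algorithm Model PD is both an Armijo run and an $\varepsilon$-level run. The variants with exact or otherwise improved line searches [ScP.95, Remark 2.4] produce $\varepsilon$-level runs. We impose no upper limit on $\lambda_k$ and no restriction on the information used. Multiplying $f$ by a positive constant does not change the Armijo runs or their thresholds. □

**Lemma 2.3.** In any run, the following hold for each index $i$.

*(a)* If $g_k^i<0$, then $i\in I_k$, and $\|p(x_k)\|$ and $w(x_k)$ are at least $|g_k^i|$.

*(b)* If $i\in A_k$, then $x_{k+1}^i\le x_k^i$. In all cases, $x_{k+1}^i-x_k^i\le\lambda_k\sigma_2\|g_k\|_{I_k}$.

*(c)* In an Armijo run,

$$f(x_k)-f(x_{k+1})\ge c\,\|g_k\|_{I_k}\max\{0,\,x_{k+1}^i-x_k^i\}.\tag{2.3}$$

*Proof.* Part *(a)* follows from the definitions, and part *(b)* from (2.1a,c). By *(b)*, $\langle g_k,x_k-x_{k+1}\rangle_{A_k}\ge0$. Hence (2.1b) and (2.2) give $f(x_k)-f(x_{k+1})\ge\alpha\sigma_1\lambda_k\|g_k\|_{I_k}^2$. Applying *(b)* again gives (2.3). □

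**Admissible sequences of sets.** The length of the shortest run is governed by the following notion. It resembles the snake-in-the-box codes of [Kau.58], with set inclusion in place of adjacency.

**Definition 2.4.** A sequence of sets $T_0,\dots,T_N$ is *admissible* if

$$T_j\not\subset T_k\cup T_{k+1}\quad\text{whenever } j\ge k+2.\tag{2.4}$$

Here and below, $\subset$ allows equality. We let $N(r)$ be the largest $N$ for which there is an admissible sequence of subsets of an $r$-element set. □

For example, $N(0)=1$. The sequence $\emptyset,\emptyset,\{1\}$ shows that $N(r)\ge2$ for $r\ge1$.

**Proposition 2.5.** For all $r\ge0$, $\;2^{r-8}\le N(r)\le2^r$.

*Proof.* By (2.4), the sets $T_1,\dots,T_N$ are distinct, which gives the upper bound. The lower bound is trivial for $r\le8$.

Let $\ell_0,\dots,\ell_{11}$ be the lines of the affine plane with nine points. Each line has three points, and two lines share at most one. Hence no line lies in the union of two others; that is, the lines form a superimposed code in the sense of [KaS.64].

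We claim that, for each $m\ge1$, a set of $9m$ points has subsets $C_0,\dots,C_{11}$, called *terminals*, with the following property. For every $a\ne b$ there is an admissible sequence $\Gamma_{ab}$ from $C_a$ to $C_b$, with at least $2\cdot512^{m-1}$ terms, such that

*(i)* no terminal lies in the union of two other terminals;

*(ii)* no inner term of $\Gamma_{ab}$ lies in the union of two terminals;

*(iii)* no union of two consecutive terms of $\Gamma_{ab}$ contains a terminal other than $C_a$ and $C_b$.

For $m=1$, take $C_a=\ell_a$ and $\Gamma_{ab}=(\ell_a,\ell_b)$. Suppose that the claim holds for $m$.

*Adding a counter.* Add $q$ new points, numbered $1,\dots,q$, where $1\le q\le9$. Write subsets of the enlarged set as pairs (new part, old part). For $0\le k<2^q$, let $H_k$ be the set of positions of the ones in the binary expansion of $k$, position $i$ having weight $2^{i-1}$. Thus $H_l\subset H_k$ implies $l\le k$.

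For $0\le k<2^q-1$, let $\nu(k)$ be the position that changes from zero to one in passing from $k$ to $k+1$. Put $\nu(-1)=\nu(2^q-1)=10$. Consecutive values of $\nu$ differ. Let block $k$ consist of the pairs $(H_k,T)$, with $T$ running through $\Gamma_{\nu(k-1),\nu(k)}$. Let $\Gamma^*$ be the concatenation of blocks $0,\dots,2^q-1$.

We check that $\Gamma^*$ is admissible. A union of consecutive terms within block $k$ contains no subsequent term of that block, by the induction hypothesis. It contains no term of a later block, because $H_l\not\subset H_k$ for $l>k$.

The union at the junction of blocks $k$ and $k+1$ is

$$(H_k\cup H_{k+1},\,C_{\nu(k)})=(H_{k+2^{\nu(k)-1}},\,C_{\nu(k)}).$$

By *(i)* and *(ii)*, any term contained in it has old part $C_{\nu(k)}$. After the junction, this old part occurs only in blocks $l\ge k+2^{\nu(k)}$, and their new parts are not contained in $H_{k+2^{\nu(k)-1}}$. Hence $\Gamma^*$ is admissible. It has at least $2^{q+1}512^{m-1}$ terms.

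*New terminals.* Take $q=9$, regard the new points as an affine plane, and use the terminals $(\ell_a,C_0)$. For $a\ne b$, consider the sequence

$$(\ell_a,C_0),\quad\Gamma^*,\quad(\ell_b,C_{11}),\quad(\ell_b,C_0).\tag{2.5}$$

The sequence $\Gamma^*$ starts with $(\emptyset,C_{10})$ and ends with $(H_{511},C_{10})$. By *(i)* and *(iii)*, the old part of a union of consecutive terms of $\Gamma^*$ contains neither $C_0$ nor $C_{11}$. Such a union therefore contains neither of the last two terms of (2.5).

The first union in (2.5) is $(\ell_a,C_0\cup C_{10})$. By *(i)* and *(ii)*, the only subsequent terms whose old parts lie in $C_0\cup C_{10}$ are $(H_{511},C_{10})$ and $(\ell_b,C_0)$. Their new parts do not lie in $\ell_a$. The next to last union has old part $C_{10}\cup C_{11}$, which does not contain $C_0$. Thus (2.5) is admissible.

Property *(i)* for the new terminals follows from the same property of the lines. Property *(ii)* holds because no inner term of (2.5) has its old part within $C_0$. Only the first and last unions have old parts containing $C_0$, and their new parts are $\ell_a$ and $\ell_b$. This gives *(iii)* and proves the claim.

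Finally, let $r=9m+q$ with $m\ge1$ and $0\le q\le8$. Use $\Gamma_{01}$ if $q=0$, and $\Gamma^*$ otherwise. This sequence has at least $2^{r-8}$ terms. By *(i)* and *(ii)*, its second term does not lie in its first, so it remains admissible when the first term is repeated. Hence $N(r)\ge2^{r-8}$. □

**The upper bound.** We obtain a short run by taking chords of the steepest descent curve. Each chord ends at the last point of the curve in the current face, a device familiar from bounds on the diameter of polytopes [Lar.70].

We use the following case of [Bre.73, Theorem 3.1]. For each $x_0\in\mathcal F$ there is a Lipschitz curve $x:[0,\infty)\to\mathcal F$, with $x(0)=x_0$, whose right derivative at every $s$ is $-p(x(s))$. The function $\|p(x(s))\|$ is non-increasing and right continuous.

**Theorem 2.6.** Suppose that $f$ is convex, continuously differentiable and bounded below on $\mathcal F$. Let $\max\{\alpha,\sigma_1/\sigma_2\}\le\omega<1$. From every $x_0\in\mathcal F$ there is an Armijo run, with all thresholds zero, such that $\|p(x_k)\|\le\omega\|p(x_0)\|$ for some $k\le N(r)$.

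*Proof.* We may assume that $\gamma=\|p(x_0)\|>0$. Along the curve, $\frac{d}{ds}f(x(s))=-\|p(x(s))\|^2$ almost everywhere. Since $f$ is bounded below, there is a first time $\tau\in(0,\infty)$ at which $\|p(x(\tau))\|\le\omega\gamma$. For $0\le s<s'\le\tau$, the points $x(s)$ and $x(s')$ differ, and

$$f(x(s))-f(x(s'))\ge\omega\gamma\int_s^{s'}\|p(x(\theta))\|\,d\theta\ge\omega\gamma\|x(s')-x(s)\|.\tag{2.6}$$

Put $s_0=0$. Given $s_k<\tau$, let $x_k=x(s_k)$, define $A_k$ with threshold zero, and put

$$s_{k+1}=\max\{s\in[s_k,\tau]\mid x^i(s)=0\text{ for all }i\in A_k\}.$$

For $i\in A_k$ we have $g^i(x(s))>0$ for $s$ near $s_k$. Thus $x^i(s)$ is non-increasing there, and it stays at zero for a positive time. Hence $s_{k+1}>s_k$.

Let $T_k=J\setminus B(x_k)$. The set $T_k\cup T_{k+1}$ is disjoint from $A_k$. For $j\ge k+2$ we have $s_j>s_{k+1}$, so $T_j$ meets $A_k$. The sets $T_k$ therefore form an admissible sequence, and $s_k=\tau$ for some $k\le N(r)$.

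It remains to check that the chords $\Delta_k=x_{k+1}-x_k$ are steps of an Armijo run. Note that $0<\|g_k\|_{I_k}=\|p(x_k)\|\le\gamma$. Put

$$\lambda_k=\frac{\|\Delta_k\|}{\sigma_2\|g_k\|_{I_k}},\qquad d_k^i=\Delta_k^i/\lambda_k\ \ (i\in I_k),\qquad d_k^i=-g_k^i\ \ (i\in A_k).$$

Then $x_{k+1}=[x_k+\lambda_kd_k]_+$, and (2.1a,c) hold. By convexity and (2.6),

$$-\gamma\|\Delta_k\|\le\langle g_k,\Delta_k\rangle\le f(x_{k+1})-f(x_k)\le-\omega\gamma\|\Delta_k\|.$$

Dividing by $\lambda_k$ and using $\omega\sigma_2\ge\sigma_1$ gives (2.1b). The right-hand side of (2.2) equals $\alpha\langle g_k,\Delta_k\rangle\ge-\omega\gamma\|\Delta_k\|$, so (2.2) holds as well. □

**The lower bound.** Fix $r\ge1$, $\varepsilon>0$ and $\eta\in(0,1)$. Let $T_0,\dots,T_N\subset\{1,\dots,r\}$ be admissible, with $N=N(r)$, and put $U_j=T_j\cup T_{j+1}$.

The variables are $x=(t,y)$, where $t=x^0$ and $y=(x^1,\dots,x^r)$. We take either $J=\{1,\dots,r\}$ or $J=\{0,\dots,r\}$; the argument is the same for both.

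The variable $t$ acts as a clock, which must travel a long way. When $t\in[j,j+1]$, the tests (2.1b,c) will force any long step to end with $y$ supported in $U_j$. A penalty term will then prevent that step from carrying $t$ beyond $j+3/2$.

Fix a non-decreasing $C^\infty$ function $\chi$ that equals $-1$ on $(-\infty,0]$ and $1$ on $[1/3,\infty)$. Let $K\ge1$ bound $|\chi'|$ and $|\chi''|$. For $0\le j\le N-1$ and $t\in[j,j+1]$, define

$$z_i(t)=\begin{cases}1,&i\in T_j\cap T_{j+1},\\ \chi(t-j),&i\in T_{j+1}\setminus T_j,\\ \chi(j+1-t),&i\in T_j\setminus T_{j+1},\\ -1,&i\notin U_j.\end{cases}$$

Extend $z$ as a constant to $t\le0$ and to $t\ge N$. Then $z$ is $C^\infty$, and

$$z_i(t)=-1\ \text{ for } i\notin U_j,\quad\text{if } t\in[j,j+1],\text{ or if } j=0 \text{ and } t\le0.\tag{2.7a}$$

Let $j(t)$ be the least integer $j\ge0$ with $t\le j+1/3$, or $N$ if that is smaller. Then

$$z_i(t)=1\ \text{ for } i\in T_{j(t)}.\tag{2.7b}$$

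Fix also a $C^\infty$ function $h$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $0\le h''\le1$. Set

$$\delta=\frac1{16K^2r},\qquad D=\frac{2N}\eta,\qquad\rho=\frac{20D^2}{c\min\{1,\varepsilon\}},\qquad W=\frac{2D^2}{h(1/6)}.$$

With the scaled variables $u=(\rho/\delta)y$, define

$$f(t,y)=\tfrac12(t-D)^2+\delta\sum_{i=1}^r\Big[\tfrac12u_i^2-4z_i(t)\sin\tfrac{u_i}4\Big]+W\sum_{l=0}^{N-2}h(b_l),\tag{2.8a}$$

$$b_l=t-l-\tfrac43-2D\sum_{i\notin U_l}u_i.\tag{2.8b}$$

Since $4\delta Kr\le1/4$, differentiation gives

$$g^0=t-D+\beta_0+W\sum_lh'(b_l),\qquad|\beta_0|\le\tfrac14,\tag{2.9a}$$

$$g^i=\rho\big[u_i-z_i(t)\cos(u_i/4)\big]-\beta_i,\qquad\beta_i\ge0,\quad i\ge1.\tag{2.9b}$$

Here $\beta_0=0$ when $z'(t)=0$, and $\beta_1,\dots,\beta_r$ vanish when all $b_l\le0$.

Admissibility implies that

$$\text{if } x\in\mathcal F,\ t\le D\text{ and }u_i\ge\tfrac12\text{ for all }i\in T_{j(t)},\text{ then all }b_l\le0.\tag{2.10}$$

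Indeed, if $T_{j(t)}\subset U_l$, then (2.4) gives $j(t)\le l+1<N$, so $t\le l+4/3$. Otherwise $2D\sum_{i\notin U_l}u_i\ge D\ge t$.

Let $\bar u\in(1/2,1)$ solve $\bar u=\cos(\bar u/4)$. Let $x_0$ be the point with $t=0$, with $u_i=\bar u$ on $T_0$, and with $u_i=0$ elsewhere. Define $\hat x$ in the same way, using $t=D$ and $T_N$.

**Lemma 2.7.**

*(a)* The eigenvalues of $\nabla^2f$ lie between $1/2$ and a number that is polynomial in $2^r$, $1/c$, $1/\eta$ and $1+1/\varepsilon$.

*(b)* The point $\hat x$ solves $\mathbf P$, and $g^i(\hat x)=\rho>0$ for all $i\in B(\hat x)$. Also, $\|p(x_0)\|=D$, $\;f(x_0)\le D^2/2$ and $-1/4\le f(\hat x)\le0$.

*(c)* If $x\in\mathcal F$ and $f(x)\le f(x_0)$, then

$$\|y\|\le\frac{c\min\{1,\varepsilon\}}{40},\qquad g^0\ge-2D,\qquad b_l<\tfrac16\ \text{ for all } l.\tag{2.11}$$

*Proof.* *(a)* In the variables $(t,u)$, the second derivative of the middle term of (2.8a) in a direction $(\tau,\zeta)$ is at least

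$$\delta\sum_i\Big[\tfrac34\zeta_i^2-2K|\tau\zeta_i|-4K\tau^2\Big]\ge\tfrac\delta2\|\zeta\|^2-8\delta K^2r\tau^2=\tfrac\delta2\|\zeta\|^2-\tfrac12\tau^2.$$

The first term contributes $\tau^2$, and the last term is convex. Since $\rho^2/\delta\ge1$, returning to the variables $y$ gives the lower bound. The upper bound follows because $z$, $z'$, $z''$ and $h''$ are bounded.

*(b)* By (2.10), all $b_l\le0$ at both $x_0$ and $\hat x$. At these points, (2.9b) gives $g^i=0$ where $u_i=\bar u$, and $g^i=\rho$ where $u_i=0$. Further, $g^0(x_0)=-D$ and $g^0(\hat x)=0$. Thus $\hat x$ is optimal and $\|p(x_0)\|=D$.

The upper bounds on $f(x_0)$ and $f(\hat x)$ follow from $4\sin(\bar u/4)\ge\bar u\cos(\bar u/4)=\bar u^2$. The lower bound follows from the inequality, valid everywhere,

$$f(x)\ge\tfrac12(t-D)^2+\tfrac\delta2\|u\|^2+W\sum_lh(b_l)-\tfrac14.\tag{2.12}$$

*(c)* Each of the three non-negative terms in (2.12) is at most $D^2/2+1/4\le D^2$. The first gives $|t-D|\le\sqrt2D$, and hence $g^0\ge-2D$ by (2.9a). The second gives $\|y\|\le D\sqrt{2\delta}/\rho\le D/\rho$. The third gives $h(b_l)<h(1/6)$. □

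**Lemma 2.8.** Let $x\in\mathcal F$, with $t\le N-1/2$. At least one of the following holds:

*(i)* $g^i\le-\rho/4$ for some $i\ge1$;

*(ii)* $g^0\le-(D-N)$, and $g^i\ge\rho$ for every $i$ with $z_i(t)=-1$.

In either case, $\|p(x)\|$ and $w(x)$ are at least $D-N\ge1$.

*Proof.* If $u_i<1/2$ for some $i\in T_{j(t)}$, then (2.7b) and (2.9b) give $g^i\le\rho(1/2-\cos(1/8))\le-\rho/4$. Otherwise all $b_l\le0$, by (2.10). Then *(ii)* follows from (2.9a,b), because $u+\cos(u/4)\ge1$ for $u\ge0$. The last statement follows as in Lemma 2.3*(a)*, since $\rho/4\ge D$. □

**Lemma 2.9.** Consider an Armijo run or an $\varepsilon$-level run from $x_0$, and write $x_k=(t_k,y_k)$. Suppose that $t_k\le N-3/2$, and let $j=\max\{0,\lfloor t_k\rfloor\}$. Then

$$t_{k+1}\le\max\{t_k+1,\ j+3/2\}.$$

*Proof.* All iterates satisfy (2.11). Suppose that $t_{k+1}>t_k+1$, and write $\gamma=\|g_k\|_{I_k}$. By Lemma 2.3*(b)*, we have $0\in I_k$, $d_k^0>0$ and

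$$\lambda_k\sigma_2\gamma>1.\tag{2.13}$$

We first show that

$$\gamma\le\rho/5.\tag{2.14}$$

In an Armijo run, (2.3) gives $c\gamma\le f(x_0)-f(\hat x)\le D^2$, which implies (2.14).

In an $\varepsilon$-level run, Lemma 2.8 gives $\varepsilon_k\ge\min\{1,\varepsilon\}\ge\|y_k\|$. Hence $g_k^i\le0$ for every $i\in I_k$ with $i\ge1$. For these indices we also have $\lambda_kd_k^i\le y_{k+1}^i$. Using (2.1b,c), (2.11) and (2.13), we obtain

$$\sigma_1\gamma^2\le-\langle g_k,d_k\rangle_{I_k}\le2D\sigma_2\gamma+\frac{\gamma\|y_{k+1}\|}{\lambda_k}\le2D\sigma_2\gamma+\frac{\sigma_1}2\gamma^2.$$

Thus $\gamma\le4D\sigma_2/\sigma_1\le\rho/5$ in this case too.

By (2.14) and Lemma 2.3*(a)*, alternative *(i)* of Lemma 2.8 is impossible. Let $i\in\{1,\dots,r\}\setminus U_j$. Alternative *(ii)* and (2.7a) give $g_k^i\ge\rho>\gamma$, so $i\in A_k$. By (2.1a), (2.13), (2.14) and (2.11),

$$-\lambda_kd_k^i\ge\lambda_k\sigma_1\rho>\frac{\sigma_1\rho}{\sigma_2\gamma}\ge\frac{5\sigma_1}{\sigma_2}>y_k^i.$$

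Hence $y_{k+1}^i=0$ for all $i\notin U_j$. Since $j\le N-2$, we may apply (2.11) to $b_j$ at $x_{k+1}$. This gives $t_{k+1}-j-4/3<1/6$. □

**Theorem 2.10.** Let $r\ge1$, $\varepsilon>0$ and $\eta\in(0,1)$. The function (2.8a) is $C^\infty$ and strongly convex, its gradient is Lipschitz continuous, and its minimizer $\hat x$ on $\mathcal F$ satisfies strict complementarity. Moreover:

*(a)* Every Armijo run and every $\varepsilon$-level run from $x_0$ satisfies, for all $k<N(r)$,

$$\|p(x_k)\|\ge(1-\eta)\|p(x_0)\|,\qquad f(x_k)-f(\hat x)\ge(1-\eta)\big(f(x_0)-f(\hat x)\big).\tag{2.15}$$

*(b)* If an Armijo run from $x_0$ converges to $\hat x$, and $A_k=B(\hat x)$ for all $k\ge k_0$, then $k_0\ge N(r)-1$.

*Proof.* The properties of $f$ are in Lemma 2.7.

*(a)* Since $t_0=0$, Lemma 2.9 and induction give

$$t_k\le k+\tfrac12,\qquad0\le k\le N-1.\tag{2.16}$$

For these $k$, Lemma 2.8 gives $\|p(x_k)\|\ge D-N=(1-\eta/2)\|p(x_0)\|$. By (2.12) and Lemma 2.7*(b)*,

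$$\frac{f(x_k)-f(\hat x)}{f(x_0)-f(\hat x)}\ge\frac{(D-N+\frac12)^2-\frac12}{D^2+\frac12}\ge\frac{(D-N)^2+\frac12}{D^2+\frac12}\ge(1-\eta/2)^2\ge1-\eta.$$

*(b)* Suppose that $k_0\le N-2$. Then $t_{k_0}\le N-3/2$, by (2.16).

Consider any $k\ge k_0$ with $t_k\le N-1$. Statement (2.7a) applies to $t_k$ with some $j\le N-2$, and by (2.4) there is an index $i\in T_N\setminus U_j$. Thus $z_i(t_k)=-1$. Also $i\in I_k$, because $A_k=B(\hat x)$ is disjoint from $T_N$. Either alternative of Lemma 2.8 now gives $\|g_k\|_{I_k}\ge\rho/4$.

By (2.3), the total increase of $t$ over all such steps is at most $4D^2/(c\rho)\le1/5$. Hence $t_k$ never exceeds $N-1$ for $k\ge k_0$. This contradicts $t_k\to D$. □

**Corollary 2.11.** Let $\max\{\alpha,\sigma_1/\sigma_2\}\le\omega<1$. Consider all problems $\mathbf P$ with $r$ bounded variables and with $f$ convex, continuously differentiable and bounded below on $\mathcal F$. Over all such problems and all starting points, the worst-case length of the shortest Armijo run that achieves $\|p(x_k)\|\le\omega\|p(x_0)\|$ is exactly $N(r)$. It therefore lies between $2^{r-8}$ and $2^r$.

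*Proof.* The case $r=0$ follows from Theorem 2.6. For $r\ge1$, combine Theorem 2.6 with Theorem 2.10, taking $J=\{1,\dots,r\}$ and $\eta<1-\omega$. Then apply Proposition 2.5. □

Taking $J=\{0,\dots,r\}$ gives a problem in $n=r+1$ non-negative variables that satisfies all the hypotheses of [ScP.95, Theorem 2.9]. On this problem, every member of Algorithm Model PD needs at least $2^{n-9}-1$ iterations to identify the active set permanently.

**Remark 2.12.** It is essential that the constants be fixed before $f$. If $\alpha$ and $\sigma_1$ may depend on a strongly convex $f$ and on $x_0$, then some Armijo run reaches $\hat x$ in at most $r+1$ steps.

To see this, use zero thresholds. At $x_k\ne\hat x$, let $\bar x$ minimize $f$ on the face $\{x\in\mathcal F\mid x^i=0,\ i\in A_k\}$. Then $f(\bar x)<f(x_k)$. If $\bar x=\hat x$, move there. Otherwise $g^i(\bar x)<0$ for some $i\in A_k$. Choose $x_{k+1}$ in the relative interior of the face, so close to $\bar x$ that $f(x_{k+1})<f(x_k)$ and $g^i(x_{k+1})<0$. Then $A_{k+1}\subset A_k\setminus\{i\}$.

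After normalization as in the proof of Theorem 2.6, these finitely many strict descent steps satisfy (2.1) and (2.2) for sufficiently small $\alpha$ and $\sigma_1$. □

## 3. A QUADRATIC EXAMPLE.

The function (2.8a) has a description of exponential length. We now show that exponential behavior also occurs for sparse quadratic programs with short integer data. The construction folds an interval repeatedly in half. Related devices appear in [KlM.72, Mur.80, MaY.12], and the iterated tent map is used in [Tel.16]. The new point is that no Armijo run can skip the folds.

Fix $m\ge1$, $\varepsilon>0$ and $\eta\in(0,1)$. In this section, put

$$N=2^m,\quad D=\lceil8/\eta\rceil N,\quad G=D^2,\quad W=200mG,\quad c_i=2^{m-i+1},$$

$$R=20m\lceil\varepsilon\rceil,\qquad S=2mGR\lceil1/c\rceil.$$

There are $2m+1$ variables, all non-negative, which we write as

$$x=(St,\,Ru_1,\,Rv_1,\,\dots,\,Ru_m,\,Rv_m).$$

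Let $s_0=t$ and, for $1\le i\le m$, let

$$s_i=u_i+v_i,\qquad e_i=u_i-v_i-s_{i-1}+2^{m-i}.$$

Define

$$f(x)=\tfrac12(t-D)^2+\sum_{i=1}^m\Big[c_is_i+\frac{s_i^2}{2mG}+\frac W2e_i^2\Big].\tag{3.1}$$

The linear parts of $t$, the $s_i$ and the $e_i$ are independent, so $f$ is strictly convex. Its Hessian has at most seven nonzero diagonals. The multiple $2mGS^2f$, which has the same Armijo runs, has integer coefficients with $O(m+\log(1/(c\eta))+\log\lceil\varepsilon\rceil)$ bits.

Let $x_0$ minimize $f$ on the face $t=0$ of $\mathcal F$. That face contains the point whose nonzero coordinates are $v_1=N/2$ and $u_i=2^{m-i}$ for $i\ge2$. At this point all $e_i=0$. Hence

$$f(x_0)\le\tfrac12D^2+N^2\le G.\tag{3.2}$$

Let $\mathcal L=\{x\in\mathcal F\mid f(x)\le G\}$. All terms of (3.1) are non-negative on $\mathcal F$. Therefore, on $\mathcal L$,

$$s_i\le G/2,\qquad\sum_i|e_i|\le\sqrt{2mG/W}=\tfrac1{10}.\tag{3.3}$$

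Below, $f_t$, $f_{u_i}$ and $f_{v_i}$ denote partial derivatives with respect to the scaled variables. The corresponding components of $g$ are $f_t/S$, $f_{u_i}/R$ and $f_{v_i}/R$.

**Lemma 3.1.** Suppose that $x\in\mathcal L$, and that all $f_{u_i}$ and $f_{v_i}$ are at least $-1/(2m)$. Then

$$\max\{f_{u_i},f_{v_i}\}\ge1\ \text{ for every } i,\qquad|f_t-(t-D)|\le2N.$$

*Proof.* Put $\pi_i=We_i$, $\pi_{m+1}=0$ and $\tilde c_i=c_i+s_i/(mG)$. By (3.3), $c_i\le\tilde c_i\le c_i+1/(2m)$. We have

$$f_{u_i}=\tilde c_i+\pi_i-\pi_{i+1},\qquad f_{v_i}=\tilde c_i-\pi_i-\pi_{i+1},\qquad f_t=t-D-\pi_1.$$

The hypothesis gives $|\pi_i|\le c_i+1/m+|\pi_{i+1}|$. Since $\sum_{l>i}c_l=c_i-2$, it follows that $|\pi_{i+1}|\le c_i-1$ and $|\pi_1|\le2N-1$. Thus $f_{u_i}+f_{v_i}=2(\tilde c_i-\pi_{i+1})\ge2$. □

For $\theta\in\{-1,1\}^m$, put $\xi_i=v_i$ if $\theta_i=1$, and $\xi_i=u_i$ if $\theta_i=-1$. We say that $x\in\mathcal L$ has *type* $\theta$ if $\xi_i\le1/(20m)$ for all $i$.

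**Lemma 3.2.** Suppose that $x$ has type $\theta$. If $\theta=(1,\dots,1)$, then $t\ge N-6/5$. Otherwise,

$$j-\tfrac25\le t\le j+\tfrac75,$$

where $j\le N-1$ is an integer that depends only on $\theta$.

*Proof.* Since $u_i-v_i=\theta_i(s_i-2\xi_i)$, we have

$$s_{i-1}=2^{m-i}+\theta_is_i+\zeta_i,\qquad\zeta_i=-e_i-2\theta_i\xi_i.\tag{3.4}$$

By (3.3), $\sum_i|\zeta_i|\le1/5$. Iterating (3.4) gives

$$\big|t-Q-\theta_1\cdots\theta_m\,s_m\big|\le\tfrac15,\qquad Q=\sum_{i=1}^m\theta_1\cdots\theta_{i-1}2^{m-i}\le N-1.$$

If all $\theta_i=1$, then $Q=N-1$, and the first assertion follows from $s_m\ge0$.

Otherwise, let $i$ be the last index with $\theta_i=-1$. Then (3.4) gives

$$0\le s_{i-1}=1-s_m+\zeta_i-\sum_{l>i}\zeta_l,$$

so $0\le s_m\le6/5$. Take $j=Q$ if $\theta_1\cdots\theta_m=1$, and $j=Q-1$ otherwise. □

**Theorem 3.3.** The minimizer $\hat x$ of (3.1) on $\mathcal F$ satisfies strict complementarity, and its active bounds are exactly those on $v_1,\dots,v_m$. Every Armijo run from $x_0$ with thresholds $\varepsilon_k\le\varepsilon$ satisfies (2.15) for all $k<2^m$. Moreover, each of its iterates with $k\le2^m-2$ is positive in some variable that is zero at $\hat x$.

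*Proof.* At $\hat x$ all partial derivatives are non-negative. Lemma 3.1 shows that $t\ge D-2N\ge6N$ there. It also shows that each pair $(u_i,v_i)$ contains a variable with derivative at least $1$, which must be zero. These variables define a type, and by Lemma 3.2 this type is $(1,\dots,1)$. Thus $v_i=0$ and $f_{v_i}\ge1$ for all $i$. By (3.3), $u_i\ge t-N-1/10>0$. This proves the first assertion.

Now consider an Armijo run as in the statement. All its iterates lie in $\mathcal L$. We claim that

$$t_k\le k+\tfrac12,\qquad0\le k\le N-1.\tag{3.5}$$

This holds for $k=0$. Suppose that it holds for some $k\le N-2$. There is nothing to prove unless $t_{k+1}>t_k+1$. In that case the first coordinate of $x$ increases by more than $S$, and (2.3) gives

$$\|g_k\|_{I_k}\le\frac G{cS}\le\frac1{2mR}.$$

Negative components of $g_k$ belong to $I_k$, so Lemma 3.1 applies at $x_k$. Each pair therefore contains a variable whose gradient component is at least $1/R$. This exceeds $\|g_k\|_{I_k}$, so the variable belongs to $A_k$. Its scaled value is consequently at most $\varepsilon/R\le1/(20m)$, and it does not increase during the step.

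Hence $x_k$ and $x_{k+1}$ have a common type $\theta$. Since $t_k\le N-3/2$, Lemma 3.2 excludes $\theta=(1,\dots,1)$. It then gives $j\le t_k+2/5<k+1$, and so $t_{k+1}\le k+7/5$. This proves (3.5).

For $k\le N-2$, (3.5) and Lemma 3.2 show that $x_k$ does not have type $(1,\dots,1)$. Thus some $v_i$ is positive at $x_k$, which proves the last assertion.

It remains to prove (2.15) for $k<N$. At $x_0$, only the first component of $p$ can be nonzero, and Lemma 3.1 gives $\|p(x_0)\|\le(D+2N)/S$. If the hypothesis of Lemma 3.1 fails at $x_k$, then $\|p(x_k)\|>1/(2mR)\ge D^2/S$. If it holds, then $f_t\le3N-D$ by (3.5). In both cases,

$$\frac{\|p(x_k)\|}{\|p(x_0)\|}\ge\frac{D-3N}{D+2N}\ge1-\frac{5N}D\ge1-\eta.$$

Finally, evaluating $f$ at $t=D$, $v=0$ and $u_i=D-N+2^{m-i}$ gives $0\le f(\hat x)\le2ND+1/2$. Also $f(x_k)\ge(D-N)^2/2$, by (3.5). With (3.2), this yields

$$\frac{f(x_k)-f(\hat x)}{f(x_0)-f(\hat x)}\ge\frac{D^2-6ND}{D^2+2N^2}\ge1-\frac{7N}D\ge1-\eta.\qquad\square$$

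Theorems 2.6 and 3.3 show that, for strictly convex quadratic programs in $n=2m+1$ non-negative variables and with bounded thresholds, the worst-case length considered in Corollary 2.11 lies between $2^{(n-1)/2}$ and $2^n$. The coefficients of the example have $O(n)$ bits even when $\sigma_1/\sigma_2$ is exponentially small in $n$.

## 4. CONCLUSION

For fixed constants $\alpha$, $\sigma_1$ and $\sigma_2$, the finite identification theorem of [ScP.95] cannot be strengthened to a polynomial bound by any rule for the search directions, even for strictly convex quadratic programs. For general smooth convex objectives, the shortest Armijo run has worst-case length exactly $N(r)=\Theta(2^r)$. The cause is the combination of bounds with fixed tests on the steps. Without bounds one step suffices, and with constants adapted to the problem $r+1$ steps suffice.

The results have limits. The examples have exponentially large condition numbers, so they are consistent with convergence estimates stated in terms of the condition number. The upper bound proves that a short run exists. That run uses the steepest descent curve and freely chosen Armijo steps, and it is not a practical algorithm. Theorem 3.3 does not settle the question on pivot rules for convex quadratic programs raised in [DiM.25], since the method studied there has no angle test.

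We have not determined the correct base of the exponential for quadratic objectives, which lies between $\sqrt2$ and $2$. Nor do we know whether a quadratic example exists for arbitrary monotone line searches.
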